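\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\Cv}{\mathcal C_v}

\title{Pricing the Mean: A Short Proof for Optimal Learning\\ under Screening with a Binary Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does learning designed for consumers lead a monopolist to offer a continuous range of qualities and at most one isolated product? \citet{K} establishes this structure, together with sufficient conditions for a basic product and for exclusion, when the prior is binary, consumer surplus receives strictly more weight than profit, and cost satisfies a curvature condition. We give a short, self-contained proof of all three parts of that theorem under the same assumptions. We fix the lowest posterior value among trading buyers and put a price on their mean. A single inequality then bounds the payoff of every such distribution by the concave envelope of a function of one variable. The separating interval, the top atom, the basic product, and the gaps in value and quality all come from its equality cases.
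\end{abstract}

\section{Introduction}

A seller builds its product line around what buyers believe quality is worth. An adviser who shapes those beliefs therefore shapes the product line too. Think of a service that tells small firms how much computing capacity they need. If it leaves some of them unsure, the provider finds it profitable to offer intermediate plans, and these plans hold down the price of the largest one. What should an adviser who works for the buyers reveal?

The main theorem of \citet[Theorem~1]{K} answers this question when there are two underlying valuations, the adviser strictly favors consumers, and cost satisfies a curvature condition. Every optimal policy creates an interval of posterior values on which buyers are separated, followed by an atom at the highest valuation. Below the interval there is at most one further atom, whose buyers either purchase a basic product or are excluded. The theorem also gives priors at which each of these two outcomes must occur.

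The original proof works by elimination. Separate perturbations rule out bunching, atoms above separating regions, accumulating atoms, and adjacent atoms. Further variations supply multipliers, smoothness, the top atom, and the behavior of quality at both ends of the interval. The structural part alone uses eighteen lemmas.

We prove the same theorem by writing down the candidates and verifying them. The obstacle to doing so directly is that the designer's value need not be concave in the prior mean \citep[Section~4]{K}, so the mean constraint need not have a global multiplier. Concavity is restored if we look only at trading buyers and hold their lowest value fixed.

The argument has three steps. First, adding buyers at the lowest valuation never reduces the payoff that the original buyers generate. This reduces the problem to the trading buyers. Second, for each price on the mean, one differential equation defines a family of separating distributions. Their payoffs form a concave function, and its tangent lines bound the contribution of every buyer whose quality is at least the price. Third, buyers with lower quality contribute most when placed at the lowest value. Together the two bounds leave a concavification in one variable, and a basic product corresponds to a tangent line that bridges a kink. The bounds hold for arbitrary distributions, so regularity never has to be established in advance. The same tangent lines also locate the priors at which a basic product is necessary.

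\subsection{Related literature}

The seller's problem is that of \citet{MR}, with the ironing of \citet{My}. We also use its description as a collection of pricing problems, one for each increment of quality \citep{Wi,JM}. \citet{RS} study buyer-optimal learning against a posted price, and their unit-elastic distributions give our upper bound on the mean. \citet{BHM} let the seller control information and obtain finite menus. \citet{BHW} express consumer surplus through a local information rent, which is our integrand when profit has no weight.

The closest work is \citet{K}, which builds on a companion study without the mean constraint \citep{Kb}. We invoke none of its lemmas, but several ingredients come from it. The differential equation is the one derived there as a necessary condition. The payoff along its solutions, the tangency conditions for a lower atom, the quadratic dependence of payoffs on that atom's mass, and the perturbation of a point mass appear in its analysis of segmentation (Appendix~F), which takes the main theorem as given. Our treatment of the sufficient conditions follows the plan of its Appendix~D, with a tangent inequality replacing two arguments about differential equations. What we add is the global bound, the concavity at a fixed lowest value, and the unrestricted comparison in Proposition~\ref{prop:dilution}. Verification through a value function is standard in optimal control \citep{FR}, as is concavification in information design \citep{AM,KG}.

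\section{Model}

The model is the binary case of \citet{K}. A buyer's valuation for quality is either $a$ or $1$ and has mean $m$, where $0\le a<m<1$. Her utility is valuation times quality, less the payment. The seller produces quality $x\in[0,\bar Q]$ at cost $c(x)$.

\paragraph{The designer.}
A designer publicly chooses a signal that the buyer observes in private. The seller then posts a profit-maximizing menu, and the buyer takes an item or leaves. Only the distribution $G$ of the buyer's posterior mean matters, and $G$ is feasible exactly when it lies in $\Delta([a,1])$ and its mean $M(G)$ equals $m$. The designer maximizes $J(G)$, defined as consumer surplus plus $\beta$ times profit. The weight $\beta\in[0,1)$ is fixed throughout.

\begin{assumption}[Cost]\label{ass:cost}
The cost is $C^1$ on $[0,\bar Q]$ and $C^2$ with $c''>0$ on $(0,\bar Q]$. It satisfies $c(0)=c'(0)=0$, and $c'(\bar q)=1$ for some $\bar q\in(0,\bar Q)$.
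\end{assumption}

\begin{assumption}[Cost curvature]\label{ass:curv}
The cost is $C^3$ on $(0,\bar Q]$, and $(2-\beta)(c'')^2+(1-c')c'''>0$ on $(0,\bar q)$.
\end{assumption}

Put $q(z)=(c')^{-1}(z)$ for $0<z\le1$ and $q(z)=0$ for $z\le0$, and let $\pi(z)=\int_0^zq$.

\subsection{Screening and the designer's objective}

We rank buyers from the top. For $G\in\Delta([0,1])$ and $s\in(0,1]$, the value at rank $s$ is $Q(s)=\max\{p:G([p,1])\ge s\}$. Let $r$ be the least concave majorant on $[0,1]$ of the raw revenue curve $sQ(s)$, and write
\[
 \varphi(s)=r'(s),\qquad U(s)=r(s)/s.
\]
Both functions are nonincreasing, and $Q\le U\le1$. The seller supplies quality $q(\varphi(s))$, where $\varphi$ is the ironed \emph{virtual value}. A buyer \emph{trades} if $\varphi>0$ and is \emph{excluded} otherwise. Statements about buyers hold up to null sets. The standard solution of the screening problem gives
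\begin{equation}\label{eq:J}
 J(G)=\int_0^1F(Q(s),\varphi(s))\dd s,\qquad F(y,z)=(y-z)q(z)+\beta\pi(z).
\end{equation}

The raw curve is upper semicontinuous. Hence $r$ is continuous, meets the raw curve at $0$ and $1$, and is affine near any rank at which the two differ. In particular, $\int_0^1\varphi=r(1)$ is the lowest value in the support of $G$. We use two operations on distributions.

\paragraph{Truncation.}
Suppose the two curves meet at $\sigma>0$, as they do whenever $r$ is not affine near $\sigma$. The top share $\sigma$ of buyers, screened alone, has concavified curve $r(\sigma s)/\sigma$. These buyers keep their virtual values, and their lowest value is $U(\sigma)$.

\paragraph{Attachment.}
Suppose $G$ has lowest value $B$ and virtual values at least $z\ge0$. For $\rho\in(0,1)$, put $v=(1-\rho)z+\rho B$. The concavified curve of $(1-\rho)\delta_v+\rho G$ is the rescaled curve of $G$ followed by the chord from $(\rho,\rho B)$ to $(1,v)$, whose slope is $z$. Thus the atom has virtual value $z$, the other virtual values are unchanged, and
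\begin{equation}\label{eq:attach}
 J\bigl((1-\rho)\delta_v+\rho G\bigr)=(1-\rho)F(v,z)+\rho J(G).
\end{equation}

\subsection{The role of curvature}

The function $F$ is affine in $y$ with slope $q(z)$. For $z>0$, the derivative $F_z=(y-z)q'(z)-(1-\beta)q(z)$ is strictly increasing in $y$. With derivatives of $c$ evaluated at $q(z)$,
\begin{equation}\label{eq:N}
 N(y,z):=-F_{zz}(y,z)=\frac{(2-\beta)(c'')^2+(y-z)c'''}{(c'')^3}>0\qquad\text{for }0<z\le y\le1,
\end{equation}
because the numerator is affine in $y$ and positive at both $y=z$ and $y=1$. For $z>y>0$, we have $F_z(y,z)<-(1-\beta)q(y)=F_z(y,y)$. Therefore
\begin{equation}\label{eq:slope}
 F_z(y,z')<F_z(y,z)\qquad\text{whenever }0<z<z'\le1\text{ and }z\le y\le1.
\end{equation}

\section{Optimal Learning with a Binary Prior}

\subsection{The structure theorem}

A \emph{lower trading atom} is an atom below one whose buyers trade. A \emph{separating interval} is an interval of values on which quality strictly increases. Write $h(v)=v(1-\log v)$, which increases strictly on $(0,1]$ and tends to zero as $v\downarrow0$.

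\begin{theorem}[{\citealp[Theorem~1]{K}}]\label{thm:main}
Fix $0\le\beta<1$ and a cost satisfying Assumptions~\ref{ass:cost} and~\ref{ass:curv}. For every binary prior with $0\le a<m<1$ an optimum exists, and the following hold.
\begin{enumerate}
\item[(i)] The lower part of every optimum is one of these:
\begin{enumerate}
\item[(a)] an excluded atom at $a$, and no lower trading atom;
\item[(b)] exactly one lower trading atom, and no excluded buyers;
\item[(c)] no excluded buyers and no lower trading atom.
\end{enumerate}
The rest of the distribution is a nondegenerate separating interval ending in a positive atom at one, which receives quality $\bar q$. Along the interval, values, virtual values, and qualities rise continuously and strictly as one moves up the population. The density is positive and continuous in its interior. In forms (a) and (b), a gap in the support lies between the lower atom and the interval. In form (b), the atom's virtual value is strictly less than the limit of virtual values at the bottom of the interval.

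\item[(ii)] There are constants $0<\overline a_E<\underline m_S<1$, determined by $c$ and $\beta$, such that every optimum has form (b) when $\overline a_E<a<m<\underline m_S$. If also $m\ge h(a)$, its lower atom lies strictly above $a$.

\item[(iii)] There is a constant $\bar m_E\in(0,1/2]$, determined by $c$ and $\beta$, such that every optimum has form (a) when $0<a<m<\bar m_E$ and $m\ge h(2a)$.
\end{enumerate}
\end{theorem}

The next three subsections state the three steps of the argument. The Appendix proves them and deduces the theorem.

\subsection{Adding buyers at the lowest valuation}

\begin{proposition}[Payoff per unit of mean]\label{prop:dilution}
Under Assumption~\ref{ass:cost}, $J$ is weakly continuous on $\Delta([0,1])$, and
\[
 J\bigl((1-\sigma)\delta_a+\sigma G\bigr)\ge\sigma J(G)\qquad\text{for }G\in\Delta([a,1]),\ 0<\sigma\le1.
\]
Consequently an optimum exists. If its payoff is written as $\lambda(m-a)$, then
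\begin{equation}\label{eq:ratio}
 J(G)\le\lambda\,[M(G)-a]\qquad\text{for every }G\in\Delta([a,1])\text{ with }M(G)\ge m.
\end{equation}
\end{proposition}

On each increment of quality, the seller either ignores the added buyers or cuts its price to reach them. Neither response lowers total consumer surplus or profit. We can therefore use \eqref{eq:ratio} without checking whether the buyers at $a$ would be served.

\subsection{The separating distributions}

Charge a price $\theta$ for each unit of mean, and write $L_\theta=J-\theta M$. Raising a buyer's value at a fixed virtual value $z$ changes her contribution to $L_\theta$ at rate $q(z)-\theta$. For $\theta<\bar q$, define the threshold $t=c'(\max\{\theta,0\})$ and consider the equation
\begin{equation}\label{eq:ode}
 p'(z)=\frac{(p-z)\,N(p,z)}{q(z)-\theta+(p-z)q'(z)},\qquad p(1)=1.
\end{equation}
Its solution gives the posterior value that goes with each virtual value. Put $y_\theta=p(t+)$. Let $\zeta$ be the inverse of $p$ on $(y_\theta,1]$, and set $\zeta=t$ on $[t,y_\theta]$. For $t<y<1$, define $G_y\in\Delta([y,1])$ by
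\begin{equation}\label{eq:Gy}
 G_y((x,1])=\exp\left(-\int_y^x\frac{\dd w}{w-\zeta(w)}\right),\qquad y\le x<1.
\end{equation}
Set $G_1=\delta_1$ and, if $t>0$, $G_t=\delta_t$. The objects $t$, $\zeta$, and $G_y$ depend on $\theta$, as does the function $S$ below.

\begin{proposition}[Verification]\label{prop:verify}
Maintain Assumptions~\ref{ass:cost} and~\ref{ass:curv}, and fix $\theta<\bar q$.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:ode} has a solution on $(t,1]$, with $z<p(z)<1$ and $p'(z)>0$ for $t<z<1$. For $t<y<1$, the distribution $G_y$ has a positive continuous density on $(y,1)$ and a positive atom at one. Its raw revenue curve is concave, and its virtual value at $x$ is $\zeta(x)$.

\item[(ii)] The function $S(y)=L_\theta(G_y)$ is concave and $C^1$ on $[t,1]\setminus\{0\}$, with
\begin{equation}\label{eq:S}
 \begin{aligned}
 S''(y)&=-\frac{q(\zeta(y))-\theta}{y-\zeta(y)}&&\text{for }t<y<1,\\
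 S'(y)&=F_z(y,\zeta(y))&&\text{if }y\ge y_\theta\text{ and }\zeta(y)>0.
 \end{aligned}
\end{equation}
For $y\in(t,1]$ and $z\in[t,1]$,
\begin{equation}\label{eq:hjb}
 F(y,z)-\theta y\le S(y)+S'(y)(z-y),\quad\text{with equality exactly when }z=\zeta(y).
\end{equation}

\item[(iii)] If $G$ has lowest value $y>0$ and virtual values at least $t$, then $L_\theta(G)\le S(y)$. Equality holds exactly when $G$ has the concavified curve of $G_y$ and $Q=U$ almost everywhere on $\{q(\varphi)>\theta\}$.
\end{enumerate}
\end{proposition}

Part (iii) is the integral of \eqref{eq:hjb}: at $(y,z)=(U(s),\varphi(s))$, the right-hand side is the derivative of $sS(U(s))$. By \eqref{eq:S}, $S$ is strictly concave above $y_\theta$. When $\theta>0$, it is affine on $[t,y_\theta]$, with
\begin{equation}\label{eq:St}
 S(t)=\beta\pi(t)-\theta t=F(v,t)-\theta v\quad\text{for every }v,\qquad S'(t)=F_z(y_\theta,t).
\end{equation}

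\subsection{The basic product}

For $v\in(0,1)$, let $\Cv$ be the set of distributions with lowest value $v$ and nonnegative virtual values. Since $\varphi\ge0$ means $r\le r(1)$, membership is equivalent to
\[
 v\le Q(s)\le\min\{1,v/s\}\qquad\text{for all }s.
\]
Thus $\Cv$ is weakly compact, and its means fill $[v,h(v)]$. If every buyer trades, then $r(s)<v$ for $s<1$, so
\begin{equation}\label{eq:h}
 M(G)<h(v).
\end{equation}

\begin{proposition}[A fixed lowest value]\label{prop:fixed}
Maintain Assumptions~\ref{ass:cost} and~\ref{ass:curv}, and fix $v\in(0,1)$.
\begin{enumerate}
\item[(i)] Suppose $G\ne\delta_v$ maximizes $L_\theta$ on $\Cv$ and every buyer trades under $G$. Then $\theta<\bar q$, and one of the following holds:
\begin{enumerate}
\item[(S)] $G=G_v$, with $v\ge y_\theta$ and $v>t$;
\item[(A)] $G=(1-\rho)\delta_v+\rho G_B$, with $0<\rho<1$ and $v<y_\theta<B<1$, where the atom is attached at a virtual value $z\in(0,t)$.
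\end{enumerate}
\item[(ii)] The value $W_v(\mu)=\max\{J(G):G\in\Cv,\ M(G)=\mu\}$ is concave on $[v,h(v)]$.
\end{enumerate}
\end{proposition}

To see where the two cases come from, take $0<\theta<\bar q$ and define
\begin{equation}\label{eq:H}
 H(x)=\begin{cases}F(v,x)-\theta v,&0\le x\le t,\\ S(x),&t\le x\le1.\end{cases}
\end{equation}
A buyer with virtual value $x<t$ contributes at most $H(x)$ to $L_\theta$. The other buyers contribute, per head, at most $H$ evaluated at their average virtual value. Virtual values average to $v$, so $L_\theta$ is bounded by the concave envelope of $H$ at $v$. By \eqref{eq:St}, the two branches of $H$ meet at $t$, with slopes $F_z(v,t)$ and $F_z(y_\theta,t)$. If $v\ge y_\theta$, then $H$ is concave and no atom is needed. If $v<y_\theta$, there is a convex kink. A line bridging it touches $H$ strictly on either side of $t$, which explains both the basic product and the jump in quality above it.

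\section{Conclusion}

With a binary prior, a weight strictly favoring consumers, and the curvature condition, the shape of optimal learning follows from one verification inequality and one concave envelope. The price of the mean sets a threshold quality. Buyers above it are separated, and buyers below it share one posterior value. The argument relies on the mean and the support bounds being the only constraints on learning. It does not cover the results of \citet{K} on richer priors or on segmentation.

\begin{thebibliography}{99}

\bibitem[Aumann and Maschler(1995)]{AM}
Aumann, R.~J. and M.~Maschler (1995). \emph{Repeated Games with Incomplete Information}. MIT Press.

\bibitem[Bergemann, Heumann, and Morris(2026)]{BHM}
Bergemann, D., T.~Heumann, and S.~Morris (2026). ``Screening with Persuasion.'' \emph{Journal of Political Economy}. arXiv:2212.03360.

\bibitem[Bergemann, Heumann, and Wang(2026)]{BHW}
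Bergemann, D., T.~Heumann, and M.~C. Wang (2026). ``Screening and Segmenting: A Consumer Surplus Perspective.'' \emph{American Economic Review} 116(10), 3768--3801.

\bibitem[Fleming and Rishel(1975)]{FR}
Fleming, W.~H. and R.~W. Rishel (1975). \emph{Deterministic and Stochastic Optimal Control}. Springer.

\bibitem[Johnson and Myatt(2003)]{JM}
Johnson, J.~P. and D.~P. Myatt (2003). ``Multiproduct Quality Competition: Fighting Brands and Product Line Pruning.'' \emph{American Economic Review} 93(3), 748--774.

\bibitem[Kamenica and Gentzkow(2011)]{KG}
Kamenica, E. and M.~Gentzkow (2011). ``Bayesian Persuasion.'' \emph{American Economic Review} 101(6), 2590--2615.

\bibitem[Kyriazis(2026a)]{K}
Kyriazis, P. (2026a). ``Shaping the Menu: Information Design under Screening.'' arXiv:2610.14225, version dated November 24, 2026.

\bibitem[Kyriazis(2026b)]{Kb}
Kyriazis, P. (2026b). Companion paper on unrestricted market composition under screening. Cited here as described in Kyriazis (2026a).

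\bibitem[Mussa and Rosen(1978)]{MR}
Mussa, M. and S.~Rosen (1978). ``Monopoly and Product Quality.'' \emph{Journal of Economic Theory} 18(2), 301--317.

\bibitem[Myerson(1981)]{My}
Myerson, R.~B. (1981). ``Optimal Auction Design.'' \emph{Mathematics of Operations Research} 6(1), 58--73.

\bibitem[Roesler and Szentes(2017)]{RS}
Roesler, A.-K. and B.~Szentes (2017). ``Buyer-Optimal Learning and Monopoly Pricing.'' \emph{American Economic Review} 107(7), 2072--2080.

\bibitem[Wilson(1993)]{Wi}
Wilson, R.~B. (1993). \emph{Nonlinear Pricing}. Oxford University Press.

\end{thebibliography}

\newpage
\section*{\LARGE Appendix}
\appendix

\section{Payoff per unit of mean}

\begin{proof}[Proof of Proposition~\ref{prop:dilution}]
For $z\in(0,1)$, write
\[
 D(p)=G([p,1]),\qquad C(p)=\int(y-p)_+\,G(\dd y),\qquad P(z)=\max_{z\le p\le1}(p-z)D(p),
\]
and let $p_z$ be any maximizing price. Choosing a quantity instead of a price gives $P(z)=\max_s[sQ(s)-zs]$, and concavification does not change this maximum. For all but countably many $z$, the share $s_z=|\{\varphi>z\}|$ is the only maximizer of $r(s)-zs$, and hence of $sQ(s)-zs$. For such $z$, we have $D(p_z)=s_z$ and $p_zs_z=r(s_z)$, so
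\[
 P(z)=\int_{\{\varphi>z\}}(\varphi-z)\dd s,\qquad C(p_z)=\int_{\{\varphi>z\}}(Q-\varphi)\dd s.
\]
Fubini's theorem now turns \eqref{eq:J} into\footnote{Read backward, this calculation derives \eqref{eq:J}. By the envelope formula, an incentive-compatible and individually rational menu sells successive increments of quality at nondecreasing prices, less a nonnegative lump sum. Since $p_z$ can be chosen nondecreasing, an optimal menu has no lump sum and prices almost every increment optimally. The designer's payoff is then the right-hand side of \eqref{eq:incr}.}
\begin{equation}\label{eq:incr}
 J(G)=\int_0^1\bigl[C(p_z)+\beta P(z)\bigr]\dd q(z).
\end{equation}

\emph{Continuity.} Let $G_n\to G$ weakly, fix such a $z$, and suppose optimal prices $p_n$ converge to $p$ along a subsequence. Along it, the portmanteau theorem gives $\limsup P_n(z)\le(p-z)D(p)$ and $\liminf P_n(z)\ge\sup_{p'\ge z}(p'-z)G((p',1])=P(z)$. So $p$ is optimal for $G$, and $P_n(z)\to P(z)$. Also $C_n\to C$ uniformly. The integrand in \eqref{eq:incr} thus converges almost everywhere, and it is bounded.

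\emph{Adding buyers at $a$.} Fix $z$. The mixture earns at least $\sigma P(z)$, since the seller can still charge $p_z$. If its optimal price exceeds $a$, that price is also optimal for $G$, and consumer surplus is scaled by $\sigma$. Otherwise consumer surplus is at least $\sigma C(a)\ge\sigma C(p_z)$, because $p_z\ge a$. Integrating proves the first inequality.

The feasible set is weakly compact, so an optimum exists. The choice $\sigma=(m-a)/(M(G)-a)$ makes the mixture feasible and gives \eqref{eq:ratio}.
\end{proof}

\section{Binary structure}

From here on, Assumptions~\ref{ass:cost} and~\ref{ass:curv} are in force.

\subsection{Proof of Proposition~\ref{prop:verify}}

\begin{proof}
\emph{The distributions.} The right-hand side of \eqref{eq:ode} is continuous, and locally Lipschitz in $p$, near every point with $t<z\le p\le1$. Solve it backward from $z=1$. Since $p'(1)=0$, we have $p>z$ just below one. There $p'>0$, because $N(1,1)>0$, and so $p<1$. While $z<p<1$, \eqref{eq:N} gives $p'>0$, so $p$ cannot return to one. Nor can it reach the diagonal: there $(p-z)'=-1$, which would make $p<z$ immediately to the right. The solution therefore extends to $(t,1]$.

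It follows that $\zeta$ is continuous and nondecreasing, that $\zeta(y)<y$ on $(t,1)$, and that $\zeta$ is $C^1$ with $\zeta'>0$ on $(y_\theta,1)$. The substitution $w=p(z)$ turns the integrand in \eqref{eq:Gy} into $p'/(p-z)$, which is bounded near one by \eqref{eq:ode}. Hence $G_y$ has a positive atom at one. On $(y,1)$ its hazard rate is positive and continuous. Its quantile satisfies $(sQ)'=\zeta(Q)$, both below the atom and on it. This derivative is nonincreasing in $s$, which proves (i).

\emph{The tangent inequality.} For $t<y\le1$, define
\[
 k(y)=F_z(1,1)+\int_y^1\frac{q(\zeta(w))-\theta}{w-\zeta(w)}\dd w,\qquad
 S(y)=F(y,\zeta(y))-\theta y+k(y)[y-\zeta(y)].
\]
We show below that this $S$ equals $L_\theta(G_y)$. The function $k$ is nonincreasing. By \eqref{eq:ode},
\[
 \frac{\dd}{\dd z}F_z(p(z),z)=q'p'-N=-\frac{q-\theta}{p-z}\,p'=\frac{\dd}{\dd z}k(p(z)),
\]
so $k(y)=F_z(y,\zeta(y))$ on $(y_\theta,1]$. Differentiating $S$ there gives $S'=k+(F_z-k)\zeta'=k$. On $(t,y_\theta)$, where $\zeta$ is constant, again $S'=k$. If $\theta>0$, then $k(y)\to F_z(y_\theta,t)$ and $S(y)\to\beta\pi(t)-\theta t=L_\theta(\delta_t)$ as $y\downarrow t$, so $S$ extends to $t$. Thus $S$ is concave and $C^1$ and satisfies \eqref{eq:S}.

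Inequality \eqref{eq:hjb} says that $\zeta(y)$ is the only maximizer of $F(y,z)-k(y)z$ over $z\in[t,1]$. For $y>y_\theta$, this follows from \eqref{eq:slope}. For $y\le y_\theta$ and $z>t$, choose $y'>y_\theta$ with $\zeta(y')<z$. Then
\[
 F_z(y,z)-k(y)\le F_z(y',z)-k(y')<0,
\]
so the only maximizer is $t=\zeta(y)$.

\emph{Integration.} Let $G$ be as in (iii), so that $y=\int\varphi\ge t$. If $y=t$, then $\varphi\equiv t$ and $G=\delta_t$. Otherwise $U$ is locally Lipschitz on $(0,1]$, takes values in $[y,1]\subset(t,1]$, and satisfies $sU'=\varphi-U$. Since $Q\le U$ and $q(\varphi)\ge\theta$, almost everywhere
\[
 F(Q,\varphi)-\theta Q\le F(U,\varphi)-\theta U\le S(U)+S'(U)(\varphi-U)=\frac{\dd}{\dd s}\bigl[sS(U)\bigr].
\]
Integrating gives $L_\theta(G)\le S(y)$. The first inequality is tight exactly when $Q=U$ or $q(\varphi)=\theta$. The second is tight exactly when $sU'=\zeta(U)-U$. Starting from $U(1)=y$, this separable equation determines $U$ until it reaches one, and monotonicity keeps it at one for all smaller $s$. So the second inequality is tight almost everywhere exactly when $U$ is the quantile of $G_y$. This proves (iii) and shows that $S(y)=L_\theta(G_y)$, completing (ii).
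\end{proof}

\subsection{Proof of Proposition~\ref{prop:fixed}}

\begin{proof}
We find all maximizers of $L_\theta$ on $\Cv$. Recall that $Q\ge v$ and $\int\varphi=v$ on this set.

\emph{High prices.} If $\theta\ge\bar q$, then $F(Q,\varphi)-\theta Q\le F(v,\varphi)-\theta v$. By \eqref{eq:slope}, $F(v,\cdot)$ lies below its tangent at $v$, strictly so away from $v$. Integration shows that a maximizer has $\varphi\equiv v$, and is therefore $\delta_v$.

\emph{Nonpositive prices.} If $\theta\le0$, then $t=0$ and Proposition~\ref{prop:verify}(iii) covers all of $\Cv$. For $\theta<0$, the only maximizer is $G_v$. For $\theta=0$, the maximizers are the members of $\Cv$ whose quantile agrees with that of $G_v$ on the ranks that trade under $G_v$. Indeed, each of these has the concavified curve of $G_v$, which equals $v$ on the remaining ranks. These quantiles form a convex set. In both cases, a maximizer under which everyone trades is $G_v$, with $v\ge y_\theta$.

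\emph{Intermediate prices.} Let $0<\theta<\bar q$. The function $H$ in \eqref{eq:H} is continuous. Let $\ell$ be a line supporting its concave envelope at $v$. Then $\ell\ge H$, and $v$ lies in the convex hull of the compact set $Z=\{x:H(x)=\ell(x)\}$.

Given $G\in\Cv$, let $\rho=|\{\varphi\ge t\}|$. Apply truncation and Proposition~\ref{prop:verify}(iii) to the top share $\rho$, and use $q(\varphi)<\theta$ and $Q\ge v$ on the other ranks. With the first term read as zero when $\rho=0$, this gives
\begin{equation}\label{eq:master}
 L_\theta(G)\le\rho H(U(\rho))+\int_\rho^1H(\varphi)\dd s\le\ell(v),
 \qquad\text{since}\quad\rho U(\rho)+\int_\rho^1\varphi\dd s=v.
\end{equation}
Equality throughout requires $Q=v$ and $\varphi\in Z$ on $(\rho,1)$. If $\rho>0$, it also requires $U(\rho)\in Z$ and equality in Proposition~\ref{prop:verify}(iii) for the top share.

Suppose first that $v\ge y_\theta$. Then $v\ge t$, so both branches of $H$ are concave, and their slopes at $t$ satisfy $F_z(v,t)\ge F_z(y_\theta,t)$. Thus $H$ is concave, and $G_v$ attains $\ell(v)=S(v)$. If $\rho<1$, the identity in \eqref{eq:master} gives $\rho>0$ and $U(\rho)>v$. Strict concavity of $S$ above $y_\theta$ then gives $U(\rho)\notin Z$. A maximizer therefore has $\rho=1$, and Proposition~\ref{prop:verify}(iii) identifies it as $G_v$. This is case (S) if $v>t$, and it is $\delta_v$ if $v=t$.

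Suppose next that $v<y_\theta$. Then $H$ has a convex kink at $t$, so $t\notin Z$. A contact in $(t,y_\theta]$ would make $\ell$ coincide with $S$ on $[t,y_\theta]$, so $Z$ misses this whole interval. By strict concavity, $Z$ has at most one point $B$ above $y_\theta$. The point $z=\min Z$ is at most $v$, and hence is less than $t$. Contact at $z$ gives $\ell'\ge F_z(v,z+)$. By \eqref{eq:slope}, there is no further contact in $(z,t]$, and
\[
 \ell'\ge F_z(v,v)=-(1-\beta)q(v)>-(1-\beta)\bar q=S'(1).
\]
Contact at one would require $\ell'\le S'(1)$, so $1\notin Z$.

If $z=v$, equality in \eqref{eq:master} forces $\rho=0$, and $\delta_v$ is the only maximizer. If $z<v$, then $Z=\{z,B\}$ with $y_\theta<B<1$. Equality now forces $v=(1-\rho)z+\rho B$ and $G=(1-\rho)\delta_v+\rho G_B$, and this distribution attains $\ell(v)$ by \eqref{eq:attach}. If everyone trades, then $z>0$, which is case (A). This proves (i).

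\emph{Concavity.} At every price, the maximizer is unique or the maximizing quantiles form a convex set. Their means therefore form an interval. The set $K=\{(M(G),J(G)):G\in\Cv\}$ is compact by Proposition~\ref{prop:dilution}. Take a point on the upper boundary of its convex hull with mean in $(v,h(v))$, and a supporting line there, of slope $\theta$. The point is an average of points of $K$ on this line, which are exactly the points generated by maximizers of $L_\theta$. Since their means form an interval, the point itself belongs to $K$. At the two extreme means, taking the hull does not raise the maximum. Hence $W_v$ is the upper boundary of a convex set, proving (ii).
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}(i)}\label{app:i}

\begin{proof}
\emph{Point masses.} We first show that \eqref{eq:ratio} is strict for $\delta_w$, where $m\le w\le1$. Since $F_z(w,w)<0$, some $z\in(0,w)$ has $F(w,z)>F(w,w)$. Attach to $\delta_B$ an atom of small mass $\varepsilon$ and virtual value $z$. The result has mean $B-\varepsilon^2(B-z)$. If $w<1$, choose $B$ to make this mean $w$. If $w=1$, take $B=1$. In both cases \eqref{eq:ratio} applies to the new distribution, its mean is $w+O(\varepsilon^2)$, and by \eqref{eq:attach} its payoff is
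\[
 J(\delta_w)+\varepsilon[F(w,z)-F(w,w)]+O(\varepsilon^2).
\]
Thus $J(\delta_w)<\lambda(w-a)$. In particular, $\lambda>0$.

\emph{The trading buyers.} Fix an optimum. Its payoff is positive, so a share $\sigma>0$ of buyers trade. Let $T$ be their conditional distribution and $v$ its lowest value. By truncation, they keep their virtual values under $T$, so $v>0$. Since $M(T)\ge m$ and all values are at least $a$,
\[
 \lambda(m-a)=\sigma J(T)\le\lambda\sigma[M(T)-a]\le\lambda(m-a).
\]
Both inequalities are equalities. The second places every excluded buyer at $a$. The first says that $T$ attains equality in \eqref{eq:ratio}. Hence $T$ is not a point mass, and it maximizes $J$ on $\Cv$ at its own mean.

By \eqref{eq:h}, $v<M(T)<h(v)$. The concave function $W_v$ has a supergradient $\theta$ at $M(T)$, and for any such $\theta$ the distribution $T$ maximizes $L_\theta$ on $\Cv$. So $T$ falls under case (S) or case (A). Since $\zeta$ is strictly increasing on $[y_\theta,1]$ and $\zeta(1)=1$, Proposition~\ref{prop:verify}(i) gives all the stated properties of the separating interval and the top atom. In case (A), the inequalities $v<B$ and $z<t<\zeta(B)$ give the two gaps. If $\sigma=1$, the optimum therefore has form (b) or (c).

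\emph{Exclusion.} Suppose $\sigma<1$. The optimum's concavified curve peaks at $\sigma$, so $a=r(1)\le r(\sigma)=\sigma v<v$. This gives the gap above the excluded atom. Also $M(T)>m$, so \eqref{eq:ratio} gives $W_v(\mu)\le\lambda(\mu-a)$ for $\mu$ near $M(T)$, with equality at $M(T)$. We may therefore take $\theta=\lambda$.

Suppose case (A) holds. Keep $z$ and $G_B$ fixed and vary $\rho$, placing the atom at $z+\rho(B-z)$. By \eqref{eq:attach}, the resulting distribution has
\[
 L_\lambda=\rho S(B)+(1-\rho)\bigl\{\beta\pi(z)-\lambda z-\rho(B-z)[\lambda-q(z)]\bigr\}.
\]
This is strictly convex in $\rho$, because $q(z)<q(t)=\lambda$. Small changes in $\rho$ keep the atom above $a$ and the mean above $m$, so \eqref{eq:ratio} makes the original $\rho$ an interior local maximum. This is a contradiction. Case (S) holds, and the optimum has form (a).
\end{proof}

\section{Sufficient conditions for exclusion and for a basic product}

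\subsection{Proof of Theorem~\ref{thm:main}(iii)}

\begin{proof}
Define $\bar m_E\in(0,1/2)$ by $q(\bar m_E)=q(1/2)/16$, and take a prior as in (iii). The distribution $\frac12\delta_{3/4}+\frac12\delta_1$ has lower virtual value $1/2$ and payoff at least $q(1/2)/8$. Thus \eqref{eq:ratio} gives $\lambda\ge q(1/2)/8>2q(m)$.

Suppose an optimum has form (b) or (c), with lowest value $v<m$. By \eqref{eq:h}, $h(2a)\le m<h(v)$, so $v>2a$. For $y\in(v,1)$, the buyers with value at least $y$ keep their virtual values when screened alone, and their mean is at least $m$. Subtracting their contribution, which \eqref{eq:ratio} bounds, from the optimal payoff leaves
\[
 \int_{\{Q<y\}}\bigl[F(Q,\varphi)-\lambda(Q-a)\bigr]\dd s\ge0.
\]
The set $\{Q<y\}$ has positive measure. On it, $0\le\varphi\le Q$ and $\pi(\varphi)\le\varphi q(\varphi)$ give $F(Q,\varphi)\le yq(y)$. Letting $y\downarrow v$, we obtain $vq(v)\ge\lambda(v-a)>\lambda v/2$. Hence $\lambda<2q(m)$, a contradiction.
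\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

An optimum of form (c) supplies a tangent line to $S$, and with it an upper bound on the payoffs of other distributions. We test this bound against the trading buyers in an optimum of form (a).

\begin{lemma}[An optimum without a lower atom]\label{lem:c}
Let $G_B$ be an optimum of form (c), written as in case (S) at a price $\theta$, and put $z=\zeta(B)$. Then $S'(B)\le0$. Every distribution $\widehat G$ with virtual values at least $z$, lowest value $\widehat B>0$, and mean $\widehat M\ge B$ satisfies
\begin{equation}\label{eq:test}
 J(\widehat G)\le F(\widehat M,z)+S'(B)(\widehat B-z)\le F(\widehat M,z).
\end{equation}
\end{lemma}

\begin{proof}
Let $b$ be the mass of the top atom. Choose $\eta\in C_c^1((b,1))$ with $\int\eta=1$ and $\int\eta(s)\log s\dd s=0$. Then $E(s)=\int_0^s\eta$ satisfies $\int_0^1E(s)/s\dd s=0$. On $(b,1)$, the virtual value is $C^1$ with $0<\varphi<1$ and $\varphi'<0$. So for small $\varepsilon>0$, the function $\varphi+\varepsilon\eta$ is the virtual value of the quantile $U+\varepsilon E/s$. This quantile has the same mean and has lowest value $B+\varepsilon$, so it is feasible. Optimality and \eqref{eq:S} give
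\[
 0\ge\frac{\dd J}{\dd\varepsilon}\Big|_{\varepsilon=0}
 =\int_0^1\Bigl\{[q(\varphi)-\theta]\frac Es+S'(U)\eta\Bigr\}\dd s
 =\int_0^1\bigl[S'(U)E\bigr]'\dd s=S'(B).
\]
Next, Proposition~\ref{prop:verify}(iii), concavity of $S$, and equality in \eqref{eq:hjb} give
\[
 J(\widehat G)-\theta\widehat M\le S(B)+S'(B)(\widehat B-B)=F(B,z)-\theta B+S'(B)(\widehat B-z).
\]
Since $\theta\le q(z)$, we have $F(B,z)+\theta(\widehat M-B)\le F(\widehat M,z)$. Together with $\widehat B\ge z$, this yields \eqref{eq:test}.
\end{proof}

\begin{lemma}[An optimum with exclusion]\label{lem:a}
Let $T$ be the distribution of trading buyers in an optimum of form (a) at $(a,m)$. Then $T$ is an optimum of form (c) at $(a,M(T))$. Its virtual values are at least $a$, and $J(T)>F(M(T),z)$ for $0\le z<a$.
\end{lemma}

\begin{proof}
By Appendix~\ref{app:i}, $T$ attains equality in \eqref{eq:ratio} and equals $G_v$ as in case (S), with $\theta=\lambda>0$, $v>a$, and $M(T)>m$. This gives the first claim. The mean of $G_y$ is continuous in $y$ near $v$, so \eqref{eq:ratio} gives $S(y)\le-\theta a=S(v)$ there. Hence $S'(v)=0$, and concavity gives $S(t)\le-\theta a$. By \eqref{eq:St}, it follows that $t\ge a$ and
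\[
 F(M(T),t)=\theta M(T)+S(t)\le\theta[M(T)-a]=J(T).
\]
For $0<x<t$, \eqref{eq:slope} and \eqref{eq:S} give $F_z(M(T),x)>F_z(v,x)>F_z(v,\zeta(v))=0$. Thus $F(M(T),\cdot)$ is strictly increasing on $[0,t]$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\overline a_E$ be the supremum of $a$ over priors that have an optimum of form (a). Let $\underline m_S$ be the infimum of $m$ over priors that have an optimum of form (c). Part (iii) gives $\overline a_E>0$, and Lemma~\ref{lem:a} then gives $\underline m_S<1$. If $\overline a_E<a<m<\underline m_S$, only form (b) is possible. If also $m\ge h(a)$, then \eqref{eq:h} places the atom above $a$. It remains to show that $\overline a_E<\underline m_S$.

Take optima of form (c) with means $m_n\to\underline m_S$, using a constant sequence if the infimum is attained. Let $B_n$ and $z_n$ be their lowest values and lowest virtual values, so that $z_n\le B_n\le m_n$. Consider any $T$ and $a$ as in Lemma~\ref{lem:a}. That lemma gives $M(T)\ge\underline m_S$, strictly unless the infimum is attained. Hence $M(T)\ge m_n\ge B_n$ for large $n$. If $z_n<a$ for such an $n$, then \eqref{eq:test} gives $J(T)\le F(M(T),z_n)$, contrary to Lemma~\ref{lem:a}. Therefore $\liminf z_n\ge\overline a_E$.

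Suppose $\underline m_S\le\overline a_E$. Then $z_n$ and $B_n$ both converge to $d=\underline m_S=\overline a_E\in(0,1)$, and the slopes $F_z(B_n,z_n)$ in \eqref{eq:test} converge to $-(1-\beta)q(d)$. Obtain $\widehat G$ by attaching to $\delta_1$ an atom of mass $1/2$ and virtual value $(1+d)/2$. The first inequality in \eqref{eq:test} applies for large $n$, and its limit is
\[
 J(\widehat G)\le q(d)(\widehat M-\widehat B)+\beta\bigl[\pi(d)+q(d)(\widehat B-d)\bigr].
\]
Under $\widehat G$, however, $Q\ge\varphi>d$, $\int\varphi=\widehat B$, and $\int(Q-\varphi)=\widehat M-\widehat B>0$. So $\int(Q-\varphi)q(\varphi)$ strictly exceeds the first term, while convexity of $\pi$ makes $\int\pi(\varphi)$ at least the expression in brackets. This contradicts \eqref{eq:J}.
\end{proof}

\end{document}
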